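# A Short Proof of Feature Selection Consistency in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits feature selection in the model $\mathbb E(y\mid\mathbf x)=G(\mathbf x_{\mathcal S_0})$, where both the set $\mathcal S_0$ and the nonlinear function $G$ are unknown. The main theorem of Du, Li, Gu and Feng (2025) concerns deep ReLU networks. It states that a spectral estimator based on the second-order Stein's formula recovers $\mathcal S_0$ from $n=\Omega(p^2)$ observations of $p$ features. We prove this theorem from two elementary lemmas. The first reads the support off the eigenvalue equation of the sample matrix, and the second is a single Chernoff bound. No eigenvector perturbation theorem or polynomial concentration inequality is needed. The same proof removes the incoherence assumption, allows repeated eigenvalues, and lowers the sample size to $n=\Omega(p\sqrt{\log p})$, an order that this estimator cannot beat. The extension to Hölder smooth functions follows from the same two lemmas.

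## 1 Introduction

Feature selection asks which coordinates of a predictor actually influence a response. For a scalar response $y$ and a feature vector $\mathbf x\in\mathbb R^p$, a general formulation is

$$
\mathbb E(y\mid\mathbf x)=G(\mathbf x_{\mathcal S_0}), \tag{1}
$$

where $G$ is an unknown function. The task is to recover $\mathcal S_0\subseteq\{1,\dots,p\}$ exactly.

In linear models, the conditions for exact recovery by the Lasso are well understood (Zhao and Yu, 2006). For deep neural networks (DNNs), most methods solve a penalized or constrained nonconvex problem. Examples include the adaptive group Lasso analysis of Dinh and Ho (2020) and LassoNet (Lemhadri et al., 2021).

Stein's formula (Stein, 1981) offers a route that involves no training. Its second-order version underlies the principal Hessian directions of Li (1992). It was extended to general score functions by Janzamin, Sedghi and Anandkumar (2014) and applied to sparse index models by Yang, Balasubramanian and Liu (2017). Under Gaussian design, spectral methods of this kind are known to estimate the index space from nearly linearly many observations; see the survey of Bruna and Hsu (2025).

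Du, Li, Gu and Feng (2025) used this approach for feature selection in DNNs, with a sub-Gaussian design. Their main result, Theorem 1, gives exact recovery with probability $1-\nu$ when $n\ge C(\log^2\nu+p^2)$. Their proof is the only one we know of. It rests on the polynomial concentration theorem of Adamczak and Wolff (2015) and the entrywise eigenvector perturbation theorem of Fan, Wang and Zhong (2018).

We give a proof with three advantages. First, it is short and elementary. Starting from Stein's formula, it needs nothing deeper than Weyl's inequality and Markov's inequality. Second, it never compares sample eigenvectors with population eigenvectors. Incoherence and gaps between nonzero eigenvalues therefore play no role. Third, it gives a nearly linear sample size with no additional work.

Section 2 describes the model and the estimator, and relates our argument to earlier ones. Section 3 states the consistency results for DNNs and for Hölder smooth functions. Section 4 discusses their scope. Complete proofs follow the references, and the proof of the main theorem is Section A.

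**Notations:** The symbol $\|\cdot\|_2$ is the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix $X$, $X_{\cdot j}$ is its $j$-th column and $\sigma_k(X)$ is its $k$-th largest singular value. Weyl's inequality states that $|\sigma_k(X)-\sigma_k(X')|\le\|X-X'\|_2$ (Horn and Johnson, 2013, Section 7.3). For symmetric $X$, the rows of $\mathrm{Eigen}_k(X)$ are orthonormal eigenvectors for the $k$ eigenvalues of largest absolute value, with ties broken arbitrarily. For $\alpha=1,2$, we write $\|z\|_{\psi_\alpha}=\sup_{q\ge1}q^{-1/\alpha}(\mathbb E|z|^q)^{1/q}$. A vector $\mathbf x$ is sub-Gaussian if $\|\mathbf x\|_{\psi_2}=\sup_{\|\mathbf u\|_2=1}\|\mathbf u^\top\mathbf x\|_{\psi_2}$ is finite.

## 2 Feature selection via the second-order score

### 2.1 Problem setup

We observe $n$ independent copies $(\mathbf x_i,y_i)$ of a pair satisfying

$$
y=g(\mathbf x)+\epsilon,\qquad g(\mathbf x)=f(W_1\mathbf x),\qquad \mathbb E(\epsilon\mid\mathbf x)=0. \tag{2}
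$$

Here $g$ is a ReLU network of any depth, $W_1\in\mathbb R^{k\times p}$ is its first weight matrix, and $f$ collects everything that follows. We use only the fact that $f$ is Lipschitz, so bias terms are allowed. The relevant set $\mathcal S_0$ indexes the nonzero columns of $W_1$, and $s=|\mathcal S_0|$.

We take $W_1$ to have full row rank. A rank-deficient first layer is brought to this form by factoring it and absorbing the left factor into $f$. Du et al. (2025, Section 2.2) work under the same convention, since they write $W_1$ as an invertible matrix times a matrix with $k$ orthonormal rows.

### 2.2 Subset estimation via leading eigenvectors

Let $\mathbf x$ have density $P$ and second-order score $T(\mathbf x)=\nabla^2P(\mathbf x)/P(\mathbf x)$. The second-order Stein's formula reads

$$
A:=\mathbb E[yT(\mathbf x)]=\mathbb E[g(\mathbf x)T(\mathbf x)]=W_1^\top HW_1,\qquad H=\mathbb E[\nabla^2 f(W_1\mathbf x)]. \tag{3}
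$$

For a ReLU network, the Hessian is understood in the generalized sense. This identity is also the starting point of Du et al. (2025); for completeness, Section D derives it by integration by parts. It shows that the columns of $A$ outside $\mathcal S_0$ vanish, which motivates their estimator.

> **Algorithm 1** (Du et al., 2025).
>
> *Input:* the data, the score $T$, the dimension $k$, and a threshold $\kappa>0$.
>
> 1. Form $\widehat A=n^{-1}\sum_{i=1}^n y_iT(\mathbf x_i)$.
> 2. Compute $\widehat W=\mathrm{Eigen}_k(\widehat A)\in\mathbb R^{k\times p}$.
> 3. Return $\widehat{\mathcal S}_0=\{j:\|\widehat W_{\cdot j}\|_2\ge\kappa\}$.

### 2.3 Comparisons with earlier arguments

The analysis of Algorithm 1 has a deterministic part and a probabilistic part.

For the deterministic part, Du et al. convert a spectral norm bound on $\widehat A-A$ into a row-sum bound. They then control every entry of every leading eigenvector by the theorem of Fan, Wang and Zhong (2018), and finally return to column norms. This uses incoherence. It also uses a positive gap between consecutive absolute values of the nonzero eigenvalues of $A$. That gap is not among the hypotheses of their theorem, and it is zero for $g(\mathbf x)=(x_1)_++(x_2)_+$ under standard Gaussian design.

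We instead use the eigenvalue equation to write $\widehat W$ as a square matrix times $W_1$, plus a small remainder. Both inclusions between $\widehat{\mathcal S}_0$ and $\mathcal S_0$ follow from this one identity. Rearranging the eigenvalue equation is a classical device, familiar from Davis and Kahan (1970). The idea that a normwise subspace error suffices to detect relevant variables appears in sparse principal component analysis (Lei and Vu, 2015).

For the probabilistic part, the obstacle is that $y\,\mathbf u^\top T(\mathbf x)\mathbf u$ need not have a moment generating function. Du et al. express it through cubes of sub-Gaussian variables and apply the theorem of Adamczak and Wolff (2015). One could cite a sub-Weibull inequality instead (Kuchibhotla and Chakrabortty, 2022), but this also imports a substantial result. Either way, the tail is of order $\exp(-cn^{2/3})$, and a union bound over directions costs $n=\Omega(p^{3/2})$.

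We apply Chernoff's method directly, on the event that no response is large. Truncation within Chernoff's method goes back to Fuk and Nagaev (1971); see also Bakhshizadeh, Maleki and de la Peña (2023). Truncation and covering arguments are also standard for empirical Hessians under Gaussian design, as in Damian, Lee and Soltanolkotabi (2022). Our version is short for two reasons. Only $y$ is truncated, so one event serves all directions. In addition, the indicator multiplies the exponential, so there is no truncation bias to estimate. The latter step uses the positivity of $1+z+z^2/2$, which Catoni (2012) also exploits.

## 3 Feature selection consistency

Section 3.1 treats the network model (2), and Section 3.2 treats the general model (1).

### 3.1 Consistency in DNNs

Two assumptions are needed.

**Assumption 1.** The matrix $H$ in (3) is nonsingular.

By (3), $A$ then has rank $k$. We write $\lambda=\sigma_k(A)>0$, which measures the signal strength. The nonzero eigenvalues of $A$ may have either sign and may coincide.

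**Assumption 2.** There is a constant $M$ with $\|\mathbf u^\top T(\mathbf x)\mathbf u\|_{\psi_1}\le M$ for every unit vector $\mathbf u$.

These are Assumptions 1 and 3 of Du et al. (2025). Their Assumption 2, incoherence, is not required.

When $\mathbf x$ is sub-Gaussian and $\epsilon$ is Gaussian, the response is sub-Gaussian. Indeed, if $\ell$ is a Lipschitz constant of $g$, then $|y|\le|g(\mathbf 0)|+\ell\sum_{j\in\mathcal S_0}|x_j|+|\epsilon|$. Hence

$$
K:=\|y\|_{\psi_2}\le|g(\mathbf 0)|+\ell s\|\mathbf x\|_{\psi_2}+\|\epsilon\|_{\psi_2},
$$

a bound that does not involve $p$.

**Theorem 1.** *In model (2), let $\epsilon$ be Gaussian, let $\mathbf x$ be sub-Gaussian, and let Assumptions 1 and 2 hold. Choose*

$$
0<\kappa\le c\min_{j\in\mathcal S_0}\|\{W_1\}_{\cdot j}\|_2,\qquad c=\frac1{2\|W_1\|_2},
$$

*and put $B=KM/(\kappa\lambda)$. There is an absolute constant $C_0$ such that, for every $\nu\in(0,1)$, Algorithm 1 satisfies*

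$$
\mathbb P(\widehat{\mathcal S}_0=\mathcal S_0)\ge1-\nu
$$

*whenever*

$$
n\ge C_0\big(p+\log(1/\nu)\big)\max\Big\{B^2,\;B\sqrt{\log(4n/\nu)}\Big\}. \tag{4}
$$

*In particular, this holds whenever $n\ge C(\log^2\nu+p^2)$, where $C=\max\{2,6C_0^2B^2\}$.*

The last sentence is the main theorem of Du et al. (2025). The range of thresholds is the same as theirs: their proof takes $c=1/(2\|O^{-1}\|_2)$, where $OW_1$ has orthonormal rows, and then $\|O^{-1}\|_2=\|W_1\|_2$. Their constant $C$ also depends on $K$, $M$, $\kappa$ and $\lambda$. It further depends on $k$, the coherence and the eigenvalue gap.

For fixed $B$ and $\nu$, condition (4) asks for $n=\Omega(p\sqrt{\log p})$. Algorithm 1 needs this many observations even for a single neuron.

**Proposition 1.** *Let $y=(x_1)_++\epsilon$, where $\mathbf x\sim\mathcal N(\mathbf 0,I_p)$ and $\epsilon\sim\mathcal N(0,1)$ are independent. Run Algorithm 1 with $k=1$ and a fixed $\kappa>0$. If $n,p\to\infty$ with $n=o(p\sqrt{\log p})$, then $\mathbb P(\widehat{\mathcal S}_0=\mathcal S_0)\to0$.*

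The failure is caused by the observation with the largest response. Chen and Candès (2017) identified this mechanism in phase retrieval. Proposition 1 is not used in the proof of Theorem 1.

### 3.2 Consistency for Hölder smooth functions

Now let $y=G(\mathbf x_{\mathcal S_0})+\epsilon$ with $\mathbb E(\epsilon\mid\mathbf x)=0$, where $|G(\mathbf z)-G(\mathbf z')|\le C_G\|\mathbf z-\mathbf z'\|_2^\beta$ for some $0<\beta\le1$. Such a function grows at most linearly, so $K=\|y\|_{\psi_2}$ is bounded as before.

Following Du et al., we place Assumption 1 on an approximating network $g$ whose first layer has support $\mathcal S_0$. The network may depend on $n$. For constants $c_1,c_2>0$, it satisfies

$$
|G(\mathbf x_{\mathcal S_0})-g(\mathbf x)|\le c_1n^{-1/2}\quad\text{whenever}\quad\max_{j\in\mathcal S_0}|x_j|\le c_2n^{1/s}. \tag{5}
$$

**Theorem 2.** *In this model, let $\epsilon$ be Gaussian, let $\mathbf x$ be sub-Gaussian, and let Assumption 2 hold. Let $g$ satisfy (5) and Assumption 1. Put $A_g=\mathbb E[g(\mathbf x)T(\mathbf x)]$ and $W=\mathrm{Eigen}_k(A_g)$, and choose $0<\kappa\le\frac12\min_{j\in\mathcal S_0}\|W_{\cdot j}\|_2$. Then, for every $\nu\in(0,1)$, Algorithm 1 satisfies $\mathbb P(\widehat{\mathcal S}_0=\mathcal S_0)\ge1-\nu$ whenever*

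$$
n\ge C_1\big(p+\log(1/\nu)\big)\sqrt{\log(4n/\nu)},
$$

*and in particular whenever $n\ge C_2(\log^2\nu+p^2)$. The constants $C_1,C_2$ depend only on $s,c_1,c_2,\kappa,K,M,\|\mathbf x\|_{\psi_2}$, a lower bound $\lambda>0$ on $\sigma_k(A_g)$, and an upper bound $K_g$ on $\|g(\mathbf x)\|_{\psi_2}$.*

This recovers Theorem 2 of Du et al. (2025), whose constant also depends on these two characteristics of $g$.

## 4 Discussion

The consistency of Algorithm 1 rests on two facts: a spectral norm error of at most $\kappa\lambda/3$ forces exact recovery, and a Chernoff bound delivers this accuracy. Neither fact depends on the network architecture. They apply to any Lipschitz link and any sub-Gaussian noise.

As in the original theorem, the score $T$ and the dimension $k$ are inputs. We have not treated the separate results of Du et al. on screening, prediction and the estimation of these inputs, and we have not optimized absolute constants.

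---

# Supplementary Material

## A Proof of Theorem 1

**Lemma 1.** *Let $A=U^\top QU$, where $U\in\mathbb R^{k\times p}$ has $\|U\|_2=1$ and $Q$ is symmetric, and suppose $\sigma_k(A)\ge\lambda>0$. Let $\mathcal S$ index the nonzero columns of $U$, and let $0<\kappa\le\frac12\min_{j\in\mathcal S}\|U_{\cdot j}\|_2$. If $\widehat A$ is symmetric and $\|\widehat A-A\|_2\le\kappa\lambda/3$, then $\widehat W=\mathrm{Eigen}_k(\widehat A)$ satisfies $\{j:\|\widehat W_{\cdot j}\|_2\ge\kappa\}=\mathcal S$.*

*Proof.* Note that $\kappa\le1/2$. Write the eigenvalue equation as $\widehat W\widehat A=D\widehat W$, with $D$ diagonal. By Weyl's inequality, the diagonal entries of $D$ have absolute value at least $\sigma_k(\widehat A)\ge2\lambda/3$. Hence

$$
\widehat W=D^{-1}\widehat W\widehat A=RU+\Delta,\qquad R=D^{-1}\widehat WU^\top Q,\qquad \Delta=D^{-1}\widehat W(\widehat A-A),
$$

and $\|\Delta\|_2\le\kappa/2$.

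If $j\notin\mathcal S$, then $\|\widehat W_{\cdot j}\|_2=\|\Delta_{\cdot j}\|_2<\kappa$.

For every unit vector $\mathbf a\in\mathbb R^k$, we have $1=\|\widehat W^\top\mathbf a\|_2\le\|R^\top\mathbf a\|_2+1/4$. All singular values of the square matrix $R$ are therefore at least $3/4$. So if $j\in\mathcal S$, then

$$
\|\widehat W_{\cdot j}\|_2\ge\tfrac34\|U_{\cdot j}\|_2-\tfrac\kappa2\ge\kappa.\qquad\blacksquare
$$

**Lemma 2.** *Let $\|y\|_{\psi_2}\le K$ and let Assumption 2 hold. For $\nu\in(0,1)$, put $h=p+\log(1/\nu)$ and $\tau=\sqrt{\log(4n/\nu)}$. If $t>0$ and $n\ge512\,h\max\{1/t^2,\tau/t\}$, then*

$$
\mathbb P\big(\|\widehat A-\mathbb E\widehat A\|_2\le48KMt\big)\ge1-\nu.
$$

*Proof.* Fix a unit vector $\mathbf u$ and a sign, and set

$$
Y=\frac y{4K},\qquad\xi=\pm\frac{\mathbf u^\top T(\mathbf x)\mathbf u}{6M},\qquad Z=Y\xi.
$$

By the definition of the $\psi_\alpha$ norms, $\mathbb EY^{2m}$ and $\mathbb E|\xi|^m$ are both at most $(m/6)^m\le m!/2^m$ for integers $m\ge1$. Summing the exponential series gives $\mathbb Ee^{Y^2}\le2$ and $\mathbb Ee^{|\xi|}\le2$. In particular, the event $\mathcal E=\{\max_i|Y_i|\le\tau\}$ fails with probability at most $2ne^{-\tau^2}=\nu/2$. This event does not depend on $\mathbf u$.

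Let $\theta=\min\{t/64,\,1/(4\tau)\}$. The key inequality is

$$
e^{\theta Z}\,\mathbf 1\{|Y|\le\tau\}\le1+\theta Z+\tfrac12\theta^2Z^2e^{|\xi|/4}. \tag{6}
$$

When $|Y|\le\tau$, it is Taylor's theorem, because $|\theta Z|\le|\xi|/4$. When $|Y|>\tau$, it holds because $1+z+z^2/2>0$ for all real $z$.

Since $\xi^2\le32e^{|\xi|/4}$ and $\mathbb EY^4\le2$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\big[Z^2e^{|\xi|/4}\big]\le32\,\mathbb E\big[Y^2e^{|\xi|/2}\big]\le32\big(\mathbb EY^4\cdot\mathbb Ee^{|\xi|}\big)^{1/2}\le64.
$$

The left side of (6) therefore has mean at most $\exp(\theta\,\mathbb EZ+32\theta^2)$. Markov's inequality, applied to the product of its $n$ independent copies, yields

$$
\mathbb P\Big(\mathcal E\ \text{ and }\ \frac1n\sum_{i=1}^nZ_i-\mathbb EZ>t\Big)\le e^{-n\theta t+32n\theta^2}\le e^{-n\theta t/2}\le e^{-4h}. \tag{7}
$$

The last step uses $\theta t/2=\min\{t^2/128,\,t/(8\tau)\}$ and the hypothesis on $n$.

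We finish with the usual net argument (Vershynin, 2018, Chapter 4). Let $\mathcal U$ be a maximal $1/4$-separated subset of the unit sphere. The open balls of radius $1/8$ around its points are disjoint and lie in a ball of radius $9/8$, so $|\mathcal U|\le9^p$. Put $E=\widehat A-\mathbb E\widehat A$. Every unit vector $\mathbf v$ is within $1/4$ of some $\mathbf u\in\mathcal U$, and

$$
|\mathbf v^\top E\mathbf v-\mathbf u^\top E\mathbf u|=|(\mathbf v-\mathbf u)^\top E(\mathbf v+\mathbf u)|\le\tfrac12\|E\|_2.
$$

Thus $\|E\|_2\le2\max_{\mathbf u\in\mathcal U}|\mathbf u^\top E\mathbf u|$. The deviation in (7) equals $\pm\mathbf u^\top E\mathbf u/(24KM)$. A union bound over $\mathcal U$ and the two signs gives

$$
\mathbb P\big(\|E\|_2>48KMt\big)\le\frac\nu2+2\cdot9^pe^{-4h}\le\nu,
$$

because $9e^{-4}<1/4$. $\blacksquare$

**Proof of Theorem 1.** Take $t=1/(144B)$ and $C_0=512\cdot144^2$. Under (4), Lemma 2 gives $\|\widehat A-A\|_2\le\kappa\lambda/3$ with probability at least $1-\nu$. On this event, (3) lets us apply Lemma 1 with $U=W_1/\|W_1\|_2$ and $Q=\|W_1\|_2^2H$. Hence $\widehat{\mathcal S}_0=\mathcal S_0$.

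For the last claim, suppose $n\ge C(\log^2\nu+p^2)$. Then $n\ge Ch^2/2$, so $n\ge h$ and $n\ge3(C_0Bh)^2$. The first inequality gives $\tau^2\le\log(4n)+h\le3n$. The second then gives $C_0Bh\tau\le\sqrt{n/3}\,\sqrt{3n}=n$, as well as $C_0B^2h\le n$. This is (4). $\blacksquare$

## B Proof of Proposition 1

Here $T(\mathbf x)=\mathbf x\mathbf x^\top-I_p$ and $\mathcal S_0=\{1\}$. Put $r=p\sqrt{\log n}/n$. Considering $n\le\sqrt p$ and $n>\sqrt p$ separately shows that $r\to\infty$.

Let $\mathbf w$ be the leading unit eigenvector of $\widehat A$. The only nonzero entry of $A$ is $A_{11}=(2\pi)^{-1/2}$, and the entries of $\widehat A$ have variance $O(1/n)$ uniformly. The eigenvalue equation therefore gives

$$
\|\widehat A\|_2\,|w_1|=|\mathbf w^\top\widehat A_{\cdot1}|\le\|\widehat A_{\cdot1}\|_2=O_{\mathbb P}\big(1+\sqrt{p/n}\big)=O_{\mathbb P}(\sqrt r).
$$

To bound $\|\widehat A\|_2$ from below, write $\mathbf x_i=(x_{i1},\mathbf v_i)$. The vectors $\mathbf v_i$ are independent of the responses. Let $i^*$ maximize $y_i$, and set $\mathbf u=(0,\mathbf v_{i^*}/\|\mathbf v_{i^*}\|_2)$. Then

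$$
\mathbf u^\top\widehat A\mathbf u=\frac{y_{i^*}(\|\mathbf v_{i^*}\|_2^2-1)}n+\frac1n\sum_{i\ne i^*}y_i\big((\mathbf u^\top\mathbf x_i)^2-1\big).
$$

In the first term, $\|\mathbf v_{i^*}\|_2^2\sim\chi^2_{p-1}$, and $y_{i^*}\ge\max_i\epsilon_i\ge\sqrt{\log n}$ with probability tending to one. Given the responses and $\mathbf v_{i^*}$, the second term has mean zero and variance at most $2\sum_iy_i^2/n^2$, so it is $O_{\mathbb P}(n^{-1/2})$.

Hence $\|\widehat A\|_2\ge r/2$ with probability tending to one. It follows that $|w_1|=O_{\mathbb P}(r^{-1/2})$, and so $\mathbb P(1\in\widehat{\mathcal S}_0)\to0$. $\blacksquare$

## C Proof of Theorem 2

By Stein's formula for $g$ and Assumption 1, $A_g$ has rank $k$ and the same row space as $W_1$. Hence $A_g=W^\top QW$ with $Q$ diagonal, and the nonzero columns of $W$ are indexed by $\mathcal S_0$. By Lemma 1 with $U=W$, it suffices to show that $\|\widehat A-A_g\|_2\le\kappa\lambda/3$ with probability at least $1-\nu$.

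Put $d=G(\mathbf x_{\mathcal S_0})-g(\mathbf x)$. Assumption 2 and the Cauchy–Schwarz inequality give

$$
\|\mathbb E\widehat A-A_g\|_2=\sup_{\|\mathbf u\|_2=1}\big|\mathbb E[d\,\mathbf u^\top T(\mathbf x)\mathbf u]\big|\le2M(\mathbb Ed^2)^{1/2}.
$$

Since $G(\mathbf x_{\mathcal S_0})=\mathbb E(y\mid\mathbf x)$, Jensen's inequality gives $\|d\|_{\psi_2}\le K+K_g$. We split $\mathbb Ed^2$ according to whether $\mathbf x_{\mathcal S_0}$ lies in the cube in (5). Outside the cube, we use the Cauchy–Schwarz inequality and the sub-Gaussian tail bound from the proof of Lemma 2. This yields

$$
\mathbb Ed^2\le\frac{c_1^2}n+4(K+K_g)^2\left(2s\exp\Big\{-\frac{c_2^2n^{2/s}}{16\|\mathbf x\|_{\psi_2}^2}\Big\}\right)^{1/2}.
$$

Therefore $\|\mathbb E\widehat A-A_g\|_2\le\kappa\lambda/6$ for all $n\ge n_0$, where $n_0$ depends only on the quantities listed in the theorem.

Now take $t=\kappa\lambda/(288KM)$ and $C_1=\max\{n_0,\,512/t^2,\,512/t\}$. Since $h,\tau\ge1$, the condition $n\ge C_1h\tau$ implies both $n\ge n_0$ and the hypothesis of Lemma 2. That lemma gives $\|\widehat A-\mathbb E\widehat A\|_2\le\kappa\lambda/6$ with probability at least $1-\nu$. The triangle inequality proves the first claim.

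For the second claim, take $C_2=\max\{2,6C_1^2\}$. As in the proof of Theorem 1, $n\ge C_2(\log^2\nu+p^2)$ gives $C_1h\le\sqrt{n/3}$ and $\tau\le\sqrt{3n}$. Hence $n\ge C_1h\tau$. $\blacksquare$

## D Stein's formula for Lipschitz links

We derive (3) for sub-Gaussian $\mathbf x$ under Assumption 2. As usual, $T$ being the second-order score means that $\nabla^2P=TP$ on $\mathbb R^p$; weak derivatives suffice. Integration by parts gives $\mathbb E[\phi(\mathbf x)T(\mathbf x)]=\mathbb E[\nabla^2\phi(\mathbf x)]$ for every smooth, compactly supported $\phi$. The entries of $T(\mathbf x)$ are square integrable, by Assumption 2 and polarization.

Let $f_\delta$ be a mollification of $f$ at scale $\delta$, and put $g_\delta(\mathbf x)=f_\delta(W_1\mathbf x)$. Then $g_\delta$ is smooth, grows at most linearly, and has bounded first and second derivatives. Take $\phi(\mathbf x)=g_\delta(\mathbf x)\chi(\mathbf x/b)$, where $\chi$ is smooth, compactly supported and equal to one near the origin. The Hessian of $\phi$ is bounded uniformly over $b\ge1$. Letting $b\to\infty$, dominated convergence gives

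$$
\mathbb E[g_\delta(\mathbf x)T(\mathbf x)]=W_1^\top\,\mathbb E[\nabla^2f_\delta(W_1\mathbf x)]\,W_1.
$$

As $\delta\to0$, we have $g_\delta\to g$ uniformly, so the left side tends to $\mathbb E[g(\mathbf x)T(\mathbf x)]$. Since $W_1$ has a right inverse, the middle factor on the right converges too. Its limit is the generalized expected Hessian $H$. Finally, $\mathbb E[\epsilon T(\mathbf x)]=0$ because $\mathbb E(\epsilon\mid\mathbf x)=0$. This proves (3). $\blacksquare$
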